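# Stable Matching with Overlapping Proportionality Constraints: Tight Bounds on the Violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Vohra (2019) showed that proportionality constraints on disjoint types can be reconciled with stability by adjusting them by a constant number of seats. We determine how far this extends to overlapping categories, for coalitional stability with unchanged capacities. If each doctor belongs to at most Δ categories of each hospital, the worst-case adjustment is Θ(√Δ) seats. If each hospital has at most m categories forming two laminar families, which may differ across hospitals, it is Θ(log m) seats. When every hospital uses one laminar family, four seats suffice. Both lower bounds come from a construction that turns any two set systems of large joint discrepancy into a market with no stable matching. The upper bounds are existence results and only relax the constraints.

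**Keywords:** stable matching • diversity • overlapping categories • discrepancy

## 1. Introduction

A school district that cares about diversity often tracks several attributes at once. It may want a minimum share of low-income students, a minimum share of students who live nearby, and a balance of genders. One student then counts toward several constraints.

Nguyen and Vohra (2019) studied constraints on shares when the categories at each school are disjoint. Stable matchings need not exist, but they showed that stability is restored by changing each share by about 2/n, where n is the school's enrollment. That is about two seats, however many categories there are. Their endnote 6 observes that the model extends to overlapping categories, with guarantees that depend on the structure of the categories. It gives no bound.

We show that no constant bound survives, and we find the right order of magnitude. Call a laminar family of categories a *hierarchy*. With capacities fixed, the worst-case adjustment needed for a coalitionally stable matching is as follows.

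| Categories at each school | Adjustment in seats |
|---|---|
| One hierarchy | at most 4 |
| Two hierarchies, at most m categories | Θ(log m) |
| Each student in at most Δ categories | Θ(√Δ) |
| At most m arbitrary categories | Θ(√m) |

None of these bounds depends on the number of students or schools. As in Nguyen and Vohra (2019), different schools may use different categories.

The second row is perhaps the least expected. Two hierarchies form a totally unimodular system. A school on its own can therefore round any fractional intake with an error below one seat in every category. The logarithmic loss comes from the interaction between schools.

We also show that for any structure with m categories, hereditary discrepancy determines the worst-case adjustment up to a factor O(log m), in the sense of Theorems 2(c) and 4. Finally, it is NP-hard to distinguish markets in which one seat suffices from markets that need Ω(√Δ) seats.

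### 1.1. Related Work

Three lines of work bear on these results.

**1.1.1. Nonexistence.** With overlapping types and absolute quotas, stable matchings can fail to exist, and deciding existence is hard (Aziz et al. 2019, Chen et al. 2020). Aygün and Turhan (2026) give a nonexistence example for nonhierarchical reservations. These results concern exact constraints. We know of no earlier lower bound on the adjustment needed for stability that grows with the overlap.

**1.1.2. Near-Feasible Matchings.** Nguyen et al. (2021) find group-stable matchings under multidimensional knapsack constraints, with a violation proportional to the sparsity of the constraint matrix. Csáji (2025) treats overlapping common quotas. Cembrano et al. (2025) round allocations with several group attributes, with a worst-case deviation linear in the number of attributes. For proportionality constraints we obtain a square root, keep capacities exact, and prove that the order is optimal.

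**1.1.3. Discrepancy.** Our lower bounds use the three permutations of Newman and Nikolov (2011) and the hardness result of Charikar et al. (2011).

Guo et al. (2026a) proved the O(√Δ) discrepancy bound conjectured by Beck and Fiala (1981). That theorem does not directly give our upper bound, because a full school must remain exactly full after rounding. Lemma 6 instead adapts an idea from the algorithm of Guo et al. (2026b), which is to limit the number of nearly tight rows through the spectrum of a weighted Gram matrix (see also Akbas and Sra 2026). Lemma 5 combines an eigenvalue argument of Larsen (2019) with a potential in the style of Bansal et al. (2022). We prove both lemmas in full.

The following example shows what overlap can do. It uses the cyclic preferences of Example 1 in Nguyen and Vohra (2019).

**Example 1.** Let N ≥ 2 be a power of two. Groups A, B, C have N/2 students each. Schools $h_1,h_2,h_3$ have capacity N and draw from A∪B, B∪C, and C∪A, respectively. The first choices of A, B, C are $h_1,h_2,h_3$, respectively.

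Each school identifies its pool with the columns of a Hadamard matrix whose first row is constant. The positive entries of each other row form a category, whose share must lie within $\varepsilon=1/(7\sqrt N)$ of one half.

Change every bound by at most ε. Each school's entire pool remains feasible. For a feasible set of s > 0 students, orthogonality of the rows gives $Ns\le s^2+N(4\varepsilon s)^2$, so s > 3N/4. There are only 3N/2 students, so two schools are empty, say $h_2$ and $h_3$. Then B∪C blocks with $h_2$. Thus shares must move by order $1/\sqrt N$, not 1/N.

Our general construction replaces this cycle by a feedback loop. Two hospitals divide a set of doctors between them. Other hospitals detect imbalances in the division and amplify them through their proportionality constraints. The amplified signal always forces some doctor to change sides.

Section 2 gives the model, and Section 3 proves the lower bounds. Section 4 finds a fractional stable matching, Section 5 rounds it, and Section 6 proves that the result is stable. Section 7 concludes.

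## 2. Overlapping Constraints and Stability Concepts

We call the two sides doctors and hospitals. Each doctor d has a strict preference $\succ_d$ over the hospitals and being unmatched. Hospital h has an integer capacity $k_h$ and a strict priority order on $D^h$, the set of doctors with whom it is mutually acceptable.

Hospital h also has $m_h$ constraints on the set S that it admits. Each has the form

$$|S\cap C|\ge \alpha|S| \qquad\text{or}\qquad |S\cap C|\le \beta|S|, \tag{1}$$

where $C\subseteq D^h$ is a nonempty *category* and the share α or β lies in [0,1]. A category with both bounds is listed twice. Let $\mathcal C_h$ be the list of categories, and let $\Delta_h$ be the largest number of them that contain one doctor.

### 2.1. Adjustments and Stability

**Definition 1 (Adjustment).** An *adjustment of size E* replaces each right-hand side γ|S| in (1) by φ(|S|), where φ is any function with $|\varphi(j)-\gamma j|\le E$ for $0\le j\le k_h$. A *waiver* of s ≥ 0 seats is the special case φ(j) = αj − s for a lower bound, or φ(j) = βj + s for an upper bound.

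Changing the shares at each hospital h by at most $E/k_h$, in either direction, is an adjustment of size E. Our lower bounds hold against all adjustments, while our upper bounds use only waivers.

A set is *feasible* for h if it respects the capacity and the adjusted constraints. The hospital prefers larger sets. Between sets of equal size, it prefers the one containing the highest-priority doctor of their symmetric difference. Under a matching μ, a doctor $d\in D^h$ is *available* to h if $h\succeq_d\mu(d)$.

**Definition 2 (Stability).** A matching μ is *stable* if, for every h, μ(h) is the best feasible subset of the doctors available to h.

This is coalitional stability as in Definitions 5 and 6 of Nguyen and Vohra (2019). For disjoint types, it is implied by their bilateral stability.

### 2.2. Discrepancy

For a family 𝒢 of subsets of U and a coloring χ: U → {−1,1}, write $\chi(C)=\sum_{i\in C}\chi(i)$. The *discrepancy* of 𝒢 is

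$$\operatorname{disc}(\mathcal G)=\min_\chi\max_{C\in\mathcal G}|\chi(C)|.$$

Its *hereditary discrepancy*, herdisc(𝒢), is the largest discrepancy of its restriction to a subset of U. We write x(C) for the sum of the coordinates of a vector x over C, and a = b ± c for |a − b| ≤ c.

We use the following published facts.

**Fact 1** (Lovász et al. 1986). For every J ⊆ U and $x\in[0,1]^J$, some $z\in\{0,1\}^J$ satisfies |(x − z)(C∩J)| ≤ herdisc(𝒢) for all C ∈ 𝒢.

**Fact 2** (Ghouila-Houri 1962, Edmonds 1970). A union of two laminar families is totally unimodular, and so has hereditary discrepancy at most 1.

**Fact 3** (Newman and Nikolov 2011). For every ℓ ≥ 1, there are three permutations of $3^\ell$ elements whose prefixes together have discrepancy at least ℓ/3 + 1.

**Fact 4** (Charikar et al. 2011). For some $c_0>0$, given O(n) subsets of an n-element set, it is NP-hard to distinguish discrepancy 0 from discrepancy at least $c_0\sqrt n$.

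## 3. Markets Without Stable Matchings

### 3.1. The Construction

Let ℱ and 𝒢 be families of subsets of an n-element set U, and let E be a positive integer. We allow ℱ to be empty, and we treat repeated sets as distinct members. Delete any element of U that lies in no member.

Partition each of ℱ and 𝒢 into chains under inclusion. Chains consisting of one set are allowed. Put

$$T=|\mathcal F|+|\mathcal G|,\qquad K=n+4E,\qquad M=2nT,\qquad L=10nM,\qquad w=3EM.$$

Let $c_C=K-|C|/2$ for C ∈ ℱ, and $c_C=K+|C|/2$ for C ∈ 𝒢. Define the integers

$$P_C=M(2K+c_C),\qquad R_C=5KM-P_C-w.$$

Because n/2 + 3E ≤ K, we have $P_C\ge w$ and $R_C\ge KM$.

The market has two *sensor* hospitals, f for ℱ and g for 𝒢. It also has one *relay* hospital $h_C$ for each member C of either family.

A doctor is *private* if she finds only one hospital acceptable. Every hospital has as many private *padding* doctors as it has seats. They have lowest priority and belong to no category. Doctors find acceptable only the hospitals named below, and those hospitals find them acceptable.

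**The doctors in U.** Each i ∈ U is a doctor who ranks f first and g second.

**The sensors.** Sensors have upper bounds only. A *ceiling* b means the share b/k, where k is the sensor's capacity. We take k larger than all its ceilings and than the number of its nonpadding doctors.

For each chain $C_1\subseteq\dots\subseteq C_r$ of its family, a sensor has new groups $W_1,Z_1,\dots,W_r,Z_r$ of 2K doctors each. All of them rank that sensor first. For j = 1,…,r, the sensor has two categories:

$$A_j=C_j\cup W_j\cup\bigcup_{l<j}(W_l\cup Z_l)\quad\text{with ceiling }(2j-1)K,$$

$$B_j=\bigcup_{l\le j}(W_l\cup Z_l)\quad\text{with ceiling }2jK.$$

The *signal group* of $C_j$ is $Z_j$ if the sensor is f, and $W_j$ if the sensor is g. Its members rank $h_{C_j}$ second.

**The relays.** Relay $h_C$ has capacity 4KL and the following disjoint categories.

- The *input* category consists of the signal group of C and 2K private doctors. Its share must be at least 1/L.
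- For each i ∈ C there is a *line* (C,i) of 5KM new doctors, numbered in priority order. The share of each line must be at most M/L.

All doctors in these lines rank $h_C$ first. Those in positions $P_C-w+1,\dots,P_C+w$ are private. The others rank f second.

**The gates.** For each i ∈ U, hospital f has one more category, *gate i*. It consists of i and the nonprivate doctors of all lines (C,i). Its ceiling is $\Gamma_i=\sum_{C\ni i}R_C$.

**Priorities.** Hospital f ranks line doctors first and U next. It then takes its chains one at a time, each in the order $W_1,Z_1,W_2,Z_2,\dots$. Hospital g does the same, without line doctors. Unspecified priorities are arbitrary.

**Theorem 1.** *If disc(ℱ ∪ 𝒢) > 12E, this market has no stable matching under any adjustment of size E.*

### 3.2. Proof of Theorem 1

Fix an adjustment of size E, and suppose that μ is stable. Set χ(i) = 1 if μ(i) = f, and χ(i) = −1 otherwise.

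Every ceiling is at least E, so a sensor can feasibly fill its k seats with padding. It therefore chooses a set of size k. On such sets, a ceiling b acts as an integer *limit* in [b − E, b + E].

Any set of nonpadding doctors within the limits can be completed with padding. Hence a sensor acts greedily. It scans the available doctors in priority order and admits each one who breaks no limit.

The limits of the $A_j$ are at least K − E ≥ n, so they never exclude a doctor in U. It follows that g admits every i with χ(i) = −1. Also, let $a_i$ be the number of line doctors in gate i who are available to f. Then f admits i exactly when $a_i$ is below the gate's limit. Thus

$$\chi(i)\,(a_i-\Gamma_i)\le E\qquad\text{for all } i\in U. \tag{2}$$

**Lemma 1.** *The number of signal doctors available to $h_C$ is $c_C-\chi(C)/2\pm2E$.*

*Proof.* Fix a chain, and let $t_j$ be the number of doctors of $C_j$ admitted by its sensor. We show by induction that $W_j$ fills $A_j$ to its limit and that $Z_j$ then fills $B_j$ to its limit.

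When the scan reaches $W_j$, the earlier groups of the chain have contributed 2(j − 1)K ± E doctors. The room left in $A_j$ is therefore $K-t_j\pm2E$. Once that room is filled, $B_j$ holds $(2j-1)K-t_j\pm E$ doctors, so its remaining room is $K+t_j\pm2E$.

Both amounts lie in [0, 2K]. Hence the groups are large enough, and $B_j$ does not restrict $W_j$. Later categories of the chain do not interfere either. They hold at most n + 2jK + E doctors so far, and their limits are at least (2j + 1)K − E. This completes the induction.

The sensor thus rejects $K+t_j\pm2E$ doctors of $W_j$ and $K-t_j\pm2E$ doctors of $Z_j$. The rejected signal doctors are exactly those available to the relay. Now substitute $t_j=(|C_j|+\chi(C_j))/2$ at f, and $t_j=(|C_j|-\chi(C_j))/2$ at g. ∎

Define $\tau_C=2K+c_C-|\mu(h_C)|/L$.

**Lemma 2.** *We have $\tau_C=\chi(C)/2\pm3E$. From each of its lines, $h_C$ admits an initial segment of length $P_C-M\tau_C\pm2E$.*

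*Proof.* Let u ∈ [2K, 4K] be the number of available input doctors, and let $N=|\mu(h_C)|$. The adjusted lower bound gives N/L ≤ u + E.

Conversely, take all u input doctors and add padding up to size L(u − E). This set respects the capacity and the adjusted lower bound. It also respects the adjusted upper bounds, which are at least M(u − E) − E ≥ 0. Hence N/L ≥ u − E. Together with Lemma 1, this proves the first claim.

Since N ≥ LK > 4K + 5KMn, the relay admits some padding. Let φ(N) be the adjusted bound of a line. It is at most 4KM + E, which is less than the length of the line.

All doctors of the line are available. If fewer than ⌊φ(N)⌋ were admitted, one more could replace a padding doctor. If the admitted ones were not an initial segment, an exchange within the line would improve the set. So the relay admits exactly the first ⌊φ(N)⌋. This number is $MN/L\pm2E=P_C-M\tau_C\pm2E$. ∎

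Let ψ(z) = sign(z)·max{|z| − w, 0}. If a relay admits the first $P_C-z$ doctors of a line, then exactly $R_C+\psi(z)$ doctors of that line are available to f. The flat part of ψ corresponds to the private positions.

Put $p_C=\psi(M\tau_C)$. Since ψ is 1-Lipschitz, Lemma 2 gives

$$a_i-\Gamma_i=\sum_{C\ni i}p_C\pm2ET.$$

Multiply by χ(i), use (2), and sum over i:

$$\sum_C p_C\,\chi(C)=\sum_{i\in U}\chi(i)\sum_{C\ni i}p_C\le 3EnT. \tag{3}$$

Every term on the left is nonnegative. Indeed, $p_C\ne0$ requires $|\tau_C|>3E$, and then χ(C) has the sign of $\tau_C$ by Lemma 2.

By assumption, some C has |χ(C)| ≥ 12E + 1. For this C we have $|\tau_C|\ge3E+1/2$, so $|p_C|\ge M/2$. Its term alone exceeds 6EM = 12EnT, contradicting (3). ∎

**Remark 1.** Feasibility is not the obstacle. Every hospital can fill at least half its seats with private doctors while meeting its original constraints exactly. For the same reason, its enrollment $n_h^*$ in a fractional stable matching is at least $k_h/2$. Theorem 1 therefore also excludes changing the shares by at most $E/(2(1+n_h^*))$, which is the form of the guarantee in Nguyen and Vohra (2019).

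### 3.3. Consequences

**Theorem 2.** *Let E be a positive integer. In each case below there is a market, with the stated properties, that has no stable matching under any adjustment of size E.*

*(a) If E ≤ √Δ/51: every hospital has $\Delta_h\le\Delta$ and $m_h\le2\Delta$, and all but one have disjoint categories.*

*(b) If $E\le(\log_3m)/36$: every hospital has at most m categories, and they form at most two hierarchies.*

*(c) If E < herdisc(𝒢)/12 for a given family 𝒢: one hospital has 2|𝒢| categories, built from a restriction of 𝒢, with hereditary discrepancy at most herdisc(𝒢). All other hospitals have disjoint categories.*

*Proof.* In (a) and (c), take ℱ empty and use one-set chains. Then only g has overlapping categories, namely $C\cup W_C$ and $W_C\cup Z_C$ for C ∈ 𝒢.

(a) Let n be a power of two in (Δ/2, Δ]. Let H be a Hadamard matrix of order n whose first row is all ones, and let 𝒢 consist of the sets of positive entries of its rows. The entries of Hχ are 2χ(C) − χ(U), and one of them has absolute value at least √n. Since U ∈ 𝒢, we get disc(𝒢) ≥ √n/3 > 12E. Apply Theorem 1.

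(b) Choose $n=3^\ell$ with 4n ≤ m < 12n, and take the permutations of Fact 3. Let ℱ be the chain of prefixes of the first. Let 𝒢 consist of the two chains of prefixes of the others. Then disc(ℱ ∪ 𝒢) ≥ ℓ/3 + 1 > $(\log_3m)/3$ ≥ 12E, and each hospital has at most 4n categories.

At f, the sets $A_j$ form one hierarchy. The sets $B_j$ together with the gates form another. At g, the A-sets of either chain are disjoint from the B-sets of the other chain. Pairing them in this way gives two hierarchies.

(c) Restrict 𝒢 to a subset on which its hereditary discrepancy is attained, and apply Theorem 1. To bound the hereditary discrepancy at g, take any subset of its doctors and color those in U optimally. Color those in $W_C$ as evenly as possible, with any surplus opposing the sum on C. Do the same in $Z_C$, opposing the sum on $W_C$. No category then has imbalance above max{herdisc(𝒢), 1} = herdisc(𝒢). ∎

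**Theorem 3.** *There is c > 0 for which the following is NP-hard. Given a market and an integer $\Delta\ge\max_h\Delta_h$, distinguish the case in which waivers of at most one seat yield a stable matching from the case in which no adjustment of size c√Δ does.*

*Proof.* Take 𝒢 from Fact 4, with n large. Use ℱ = ∅, one-set chains, and $E=\lfloor c_0\sqrt n/13\rfloor$. The market has polynomial size, and we may take Δ = O(n). If $\operatorname{disc}(\mathcal G)\ge c_0\sqrt n$, Theorem 1 applies.

Suppose instead that χ(C) = 0 for all C. Waive one seat at each gate i with χ(i) = 1, and change nothing else. Assign i to f if χ(i) = 1 and to g otherwise. Let g admit its groups greedily, so that it rejects exactly $c_C$ signal doctors of each C.

The best set of relay $h_C$ then has size $L(2K+c_C)$. It contains all available input doctors and the first $P_C$ doctors of each line. This leaves exactly $\Gamma_i$ line doctors for gate i. Hospital f admits them all, and has room for i precisely when χ(i) = 1. With padding added, every hospital holds its best feasible set. ∎

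## 4. Fractional Stable Matching

We now prove the matching upper bounds. Write each constraint of h as ℓ(x) ≤ 0, where $\ell(x)=\alpha\,x(D^h)-x(C)$ or $\ell(x)=x(C)-\beta\,x(D^h)$. For a margin $\rho_h\ge0$, let

$$\mathcal P_h=\{x\in\mathbb R_+^{D^h}: x(D^h)\le k_h,\ \ \ell(x)\le\rho_h\text{ for every constraint }\ell\text{ of }h\}.$$

Order vectors lexicographically, first by $x(D^h)$ and then by their coordinates in priority order. On sets, this is the hospital's preference. For $u\in[0,1]^{D^h}$, let $\mathrm{Ch}_h(u)$ be the best $x\in\mathcal P_h$ with x ≤ u. It exists because this set is compact and contains 0.

A *fractional matching* divides each doctor's unit mass among the hospitals with which she is mutually acceptable and being unmatched. The next lemma uses continuity of choice in the manner of Che et al. (2019).

**Lemma 3.** *There is a fractional matching $x^*$ with $x_h^*=\mathrm{Ch}_h(u_h^*)$ for every h, where $u^*_{dh}=1-\sum_{h'\succ_dh}x^*_{dh'}$.*

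*Proof.* By Hoffman (1952), the solution set of a linear system with a fixed matrix is Lipschitz in the right-hand side wherever it is nonempty. So the optimal value of the first objective is Lipschitz in u. Append that value as an equation and repeat for each later objective. This shows that $\mathrm{Ch}_h$ is continuous.

Set $u_{dh}(x)=\max\{0,1-\sum_{h'\succ_dh}x_{dh'}\}$. The map $x\mapsto(\mathrm{Ch}_h(u_h(x)))_h$ sends the unit cube continuously to itself, so it has a fixed point $x^*$ by Brouwer's theorem. Since $x^*_{dh}\le u_{dh}(x^*)$, induction down each doctor's list shows that her partial sums are at most 1. ∎

## 5. Rounding

A matching $\bar x$ is a *rounding of $x^*$ with errors $(e_h)$* if three conditions hold:

- Every doctor receives an option, possibly being unmatched, to which $x^*$ gives positive mass.
- Every hospital's enrollment is the floor or the ceiling of its enrollment in $x^*$.
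- $|\bar x_h(C)-x_h^*(C)|\le e_h$ for all h and $C\in\mathcal C_h$.

### 5.1. From One Hospital to the Market

For a point x of the cube $[0,1]^{D^h}$, let J(x) be its set of fractional coordinates. The *face of x* consists of the points of the cube that agree with x outside J(x).

**Definition 3 (Corridor).** A *corridor of radius r* for h is a closed subset Q of the cube that contains $x_h^*$ and has two properties.

1. Every x ∈ Q satisfies $|x(C)-x_h^*(C)|\le r$ for all $C\in\mathcal C_h$.
2. If x ∈ Q has n ≥ 20 fractional coordinates, there is a subspace of $\mathbb R^{J(x)}$ of codimension at most 2n/5 + 1 such that, for each v in it, x + tv ∈ Q for all sufficiently small |t|.

**Lemma 4.** *If each hospital h has a corridor of radius $r_h$, then $x^*$ has a rounding with errors $r_h+20$.*

*Proof.* Treat being unmatched as a hospital without categories. For each real hospital, add a dummy doctor in no category. She brings its enrollment up to the ceiling of that number and is otherwise unmatched. All doctor totals and hospital totals are now integers.

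Enlarge each corridor by all faces of dimension below 20 that meet it. The result is closed, and its radius is at most $r_h+20$. A point of it with at least 20 fractional coordinates lies in the original corridor. Any other point of it has its entire face in the enlarged corridor.

Consider the fractional matchings that have the same totals as $x^*$, vanish wherever $x^*$ does, and lie in every enlarged corridor. This set is compact and nonempty. Let x maximize $\|x\|^2$ on it, and suppose x has N > 0 fractional entries.

We seek a direction v supported on those entries. A doctor or hospital with one fractional entry has at least two. Preserving doctor totals therefore takes at most N/2 equations.

A hospital with fractional entries needs one equation for its total. If it has n ≥ 20 fractional nondummy entries, it needs at most 2n/5 + 1 more for its corridor. In either case, its equations number at most half its fractional entries.

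There are thus at most N equations. One is redundant, because the doctor totals and the hospital totals have the same sum. So a solution v ≠ 0 exists. For small t, both x + tv and x − tv lie in our set, and one of them has larger norm than x. This contradiction shows that x is integral. Removing the dummies gives the rounding. ∎

For the rest of this section, fix a hospital with m ≥ 1 categories and drop its index. Write $e_C(x)=x(C)-x^*(C)$. A *signed category* is a pair j = (C, σ) with σ ∈ {−1,1}, and we put $e_j=\sigma e_C$. At a given point x, let $a_j=a_C\in\mathbb R^{J(x)}$ be the indicator vector of C ∩ J(x).

### 5.2. Hereditary Discrepancy

**Lemma 5.** *If θ = herdisc(𝒞), there is a corridor of radius r = 46θ ln(2m).*

*Proof.* Let $V(x)=\sum_dx_d(1-x_d)$ and

$$\Phi(x)=\theta\ln\sum_j\exp(e_j(x)/\theta)+45\,\theta\ln(1+V(x)).$$

Let Q be the union of {x : Φ(x) ≤ r} and {x : all $e_C(x)=0$}. It is closed and contains $x^*$. Property 1 holds because $\Phi\ge\max_je_j$.

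Take x ∈ Q with n ≥ 20 fractional coordinates. If all $e_C(x)=0$ and m ≤ 2n/5, use the m equations $a_C\cdot v=0$. If all $e_C(x)=0$ and m > 2n/5, then V ≤ n/4 ≤ m, so Φ(x) ≤ r. It remains to treat the case Φ(x) ≤ r.

Let p be the probability vector proportional to $\exp(e_j(x)/\theta)$. Let $Y=\sum_jp_ja_ja_j^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Put k = ⌊2n/5⌋ + 1.

For any set I of k fractional coordinates, Fact 1 shows that the integer translates of $\{v\in\mathbb R^I:v^\top Y_Iv\le\theta^2\}$ cover $\mathbb R^I$. This set therefore has volume at least 1. The unit k-ball has volume at most $(2\pi e/k)^{k/2}$, so $\det Y_I\le(2\pi e\theta^2/k)^k$.

The sum of these principal minors is the kth elementary symmetric function of the eigenvalues, which is at least $\lambda_k^k$. There are at most $(en/k)^k$ of them. Hence

$$\lambda_k\le 2\pi e^2\theta^2n/k^2\le291\,\theta^2/n.$$

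Require v to be orthogonal to ∇Φ(x) and to the first k − 1 eigenvectors. These are at most 2n/5 + 1 equations. Since 1 + V ≤ 3n/10, the second derivative of Φ along such a v ≠ 0 is at most

$$\frac{v^\top Yv}{\theta}-\frac{90\,\theta\|v\|^2}{1+V}\le(291-300)\frac{\theta\|v\|^2}{n}<0.$$

So Φ(x + tv) ≤ r for small |t|. ∎

### 5.3. Bounded Overlap

**Lemma 6.** *If each doctor belongs to at most Δ categories, there is a corridor of radius O(√Δ), with an absolute constant.*

*Proof.* Put κ = 150, $R=4\kappa^2$, and $B=100\sqrt\Delta+\kappa^2\sqrt{1+\Delta}$. At a point x, let $s_C=|C\cap J(x)|$. Call C *small* if $s_C\le R$, *large* if $s_C>R\Delta$, and *medium* otherwise. Signed categories inherit these sizes and labels. Define

$$V_C(x)=\sum_{d\in C}x_d(1-x_d),\qquad b_j(x)=B-e_j(x)-\kappa\sqrt{\kappa^2+V_C(x)}.$$

On the coordinates J(x), define the matrices

$$G^\circ(x)=\sum_{j\text{ medium}}\frac{a_ja_j^\top}{b_j(x)^4},\qquad G(x)=G^\circ(x)+\frac{1}{80\Delta}\sum_{C\text{ large}}\operatorname{diag}(a_C)+\frac{\mathbf 1\mathbf 1^\top}{80|D^h|}.$$

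Note that $G^\circ\preceq G\preceq G^\circ+I/40$. Let Q be the set of points x such that

- (i) $e_C(x)=0$ for large C;
- (ii) $b_j(x)>0$ for medium j;
- (iii) $|e_C|\le B+R$ throughout the face of x, for small C;
- (iv) $G(x)\preceq I/10$.

Property 1 holds with radius B + R. We check the other requirements in four steps.

*Step 1: Q contains $x^*$.* Suppose C is medium and $e_C(x)=0$. Then $V_C\le\kappa^2\Delta$, so both its signed categories have $b_j\ge100\sqrt\Delta$. Since $a_Ca_C^\top\preceq s_C\operatorname{diag}(a_C)$, their joint contribution to $G^\circ$ is at most

$$\frac{2R\Delta}{10^8\Delta^2}\operatorname{diag}(a_C)\preceq\frac{1}{80\Delta}\operatorname{diag}(a_C). \tag{4}$$

Hence $G(x^*)\preceq I/40$, and conditions (i)–(iv) hold at $x^*$.

*Step 2: Q is closed.* Let points $x^l\in Q$ converge to x. Passing to a subsequence, assume they all have the same face. That face contains the face of x, so the sizes $s_C$ can only fall in the limit. Thus (i) holds at x.

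For signed categories that are medium along the sequence, (iv) gives $b_j(x^l)\ge1$. Categories that change from large to medium have $e_C(x)=0$ and are covered by Step 1. This proves (ii). A category that becomes small only in the limit has $|e_C(x)|\le B$, which gives (iii).

Finally, G(x) arises from a principal submatrix of $\lim G(x^l)$ in two ways. Some positive semidefinite terms are deleted, and some diagonal terms are replaced by terms that are smaller by (4). So (iv) holds as well.

*Step 3: Choosing the subspace.* Let x ∈ Q have n ≥ 20 fractional coordinates. Small moves within J(x) preserve the face, and hence the labels and conditions (ii) and (iii). To preserve (i), require $a_C\cdot v=0$ for large C. These are at most n/R equations.

If the top eigenvalue of G = G(x) is below 1/10, we are done. Suppose it equals 1/10. All entries of G are positive, so this eigenvalue is simple and has a positive unit eigenvector u. Extend $u=u_1$ to an orthonormal eigenbasis $u_1,\dots,u_n$ with eigenvalues $\lambda_1,\dots,\lambda_n$.

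For medium j = (C, σ), write $\|v\|_j^2=\sum_{d\in C}v_d^2$ and $\eta_j=\kappa/(2\sqrt{\kappa^2+V_C})$. Because $\kappa^2+V_C\le s_j/2$, we have $\kappa/\sqrt{2s_j}\le\eta_j\le1/2$. Concavity of the square root gives

$$b_j(x+tv)=b_j-t\,g_j\cdot v+t^2\zeta_j+O(t^3),\qquad \zeta_j\ge\eta_j\|v\|_j^2.$$

Here $g_j$ is supported on C ∩ J(x). Its entries are $\sigma+\eta_j(1-2x_d)$, so they have absolute value at most 3/2. It follows that $G(x+tv)=G+tG_1+t^2G_2+O(t^3)$, where, summing over medium j,

$$G_1=\sum_j\frac{4\,g_j\cdot v}{b_j^5}\,a_ja_j^\top,\qquad G_2=\sum_j\left(\frac{10(g_j\cdot v)^2}{b_j^6}-\frac{4\zeta_j}{b_j^5}\right)a_ja_j^\top.$$

Call j *tight* if $b_j\le\sqrt{s_j}$, and put $\omega_j=(a_j\cdot u)^2/b_j^6>0$. Condition (iv) implies

$$\sum_js_j^2/b_j^4=\mathbf 1^\top G^\circ\mathbf 1\le n/10. \tag{5}$$

We impose three more sets of linear equations on v.

(a) Require $g_j\cdot v=0$ for tight j. By (5), there are at most n/10 such j.

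(b) Require $u_k^\top G_1u=0$ whenever $\lambda_k>1/20$, including k = 1. By (5), the trace of $G^\circ$ is at most n/(10R). So at most 4n/R eigenvalues of $G^\circ$ exceed 1/40, and hence at most 4n/R eigenvalues of G exceed 1/20.

(c) Consider the forms $q(v)=\sum\omega_j(g_j\cdot v)^2$ and $q_0(v)=\sum\omega_j\|v\|_j^2$, both summed over the medium j that are not tight. The form $q_0$ is diagonal, and each diagonal entry of q is at most 9/4 times the corresponding entry of $q_0$. Rescale the coordinates that occur in $q_0$ so that it becomes the identity. Then q has trace at most 9n/4, so at most n/4 of its eigenvalues exceed 9. Require orthogonality to the corresponding eigenvectors. This ensures $q(v)\le9q_0(v)$.

The total number of equations is at most (5/R + 1/10 + 1/4)n ≤ 2n/5.

*Step 4: The top eigenvalue does not increase.* By (b), its first-order term $u^\top G_1u$ vanishes. By the perturbation formula for a simple eigenvalue, its $t^2$ coefficient is

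$$\xi=u^\top G_2u+\sum_{k\ge2}\frac{(u_k^\top G_1u)^2}{1/10-\lambda_k}\le u^\top G_2u+20\|G_1u\|^2,$$

where the inequality again uses (b).

Let Z be the matrix with columns $a_j/b_j^2$, so that $ZZ^\top=G^\circ\preceq I/10$. We have $G_1u=Zy$, where $y_j=4(g_j\cdot v)(a_j\cdot u)/b_j^3$. Hence

$$20\|G_1u\|^2\le2\|y\|^2=32\sum_j\omega_j(g_j\cdot v)^2,$$

and therefore

$$\xi\le\sum_j\omega_j\left[42(g_j\cdot v)^2-4b_j\eta_j\|v\|_j^2\right].$$

By (a), a tight j contributes $-4\omega_jb_j\eta_j\|v\|_j^2$. Every other j has $4b_j\eta_j\ge2\sqrt2\,\kappa>400$. By (c), these j together contribute at most $(378-400)\,q_0(v)$.

Thus ξ < 0 unless v vanishes on every medium category, in which case G(x + tv) is constant. In both cases, (iv) holds for small |t|. ∎

## 6. Stability of the Rounded Matching

**Theorem 4.** *There is an absolute constant c such that every market has a stable matching, with unchanged capacities, after each constraint of each hospital h receives a waiver of at most*

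$$c\cdot\min\left\{\sqrt{\Delta_h},\ \operatorname{herdisc}(\mathcal C_h)\ln(2m_h)\right\}$$

*seats. If the categories of every hospital form one hierarchy, waivers of at most 4 seats suffice.*

*Proof.* By Lemmas 4–6, every fractional matching has a rounding with errors $e_h$ of the stated order, and $e_h$ depends only on $\mathcal C_h$. A hospital without constraints uses the whole cube as its corridor.

If every $\mathcal C_h$ is a hierarchy, then the doctor totals form one laminar family of sums, and the hospital totals and categories form another. Network flow rounding (Budish et al. 2013) then gives $e_h=1$.

Apply Lemma 3 with $\rho_h=e_h+1$. Let $\bar x$ be a rounding of the resulting $x^*$, and let μ be the corresponding matching. Every constraint ℓ of h satisfies $|\ell(\bar x_h)-\ell(x_h^*)|\le\rho_h$.

Call ℓ *binding* if $\ell(x_h^*)=\rho_h$. Give a binding constraint the waiver $\ell(\bar x_h)$, which lies in $[0,2\rho_h]$. Give every other constraint the waiver $2\rho_h$. Then μ(h) is feasible.

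Suppose h prefers a feasible set S of available doctors, and put $v=\mathbf 1_S-\bar x_h$. We check that, for small ε > 0, the vector $x_h^*+\varepsilon v$ lies in $\mathcal P_h$ and is at most $u_h^*$.

- If ℓ is binding, feasibility of S gives ℓ(v) ≤ 0. The other constraints have slack at $x_h^*$.
- If h is full in $x^*$, it is full in $\bar x$, so $v(D^h)\le0$.
- If $v_d<0$, then d ∈ μ(h), so $x^*_{dh}>0$.
- If $v_d>0$, then $h\succ_d\mu(d)$. Since $x^*$ gives positive mass to μ(d), we have $x^*_{dh}<u^*_{dh}$.

But v is lexicographically positive, so h prefers $x_h^*+\varepsilon v$ to $x_h^*$. This contradicts $x_h^*=\mathrm{Ch}_h(u_h^*)$. ∎

**Remark 2.** Waivers only enlarge the family of feasible sets. So no coalition that meets the original constraints blocks μ. At a nonempty hospital, each realized share violates its original bound by at most the waiver divided by |μ(h)|.

Theorems 2 and 4, together with Fact 2 and the inequality $\Delta_h\le m_h$, give every row of the table in Section 1.

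## 7. Conclusion

For coalitional stability, a constant adjustment suffices with one hierarchy of categories per hospital, but not with two. The worst case is Θ(log m) seats for two hierarchies and Θ(√Δ) seats under overlap Δ.

The constant in Theorem 4 is large, and its proof uses a fixed point, so it does not give an efficient algorithm. Our logarithmic lower bound uses hierarchies that differ across hospitals. We do not know whether a constant suffices when all hospitals share the same two hierarchies.
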